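# On the Worst-Case Settling Time of a Co-evolving Opinion-Leadership Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group can look settled long before it is. We ask how long this can last in the model of Alutto, Zino, Johansson and Fontan, where leadership grows with opinion strength at rate $\alpha$ and decays with disagreement at rate $\beta$. For initial opinions $\pm1$ and initial leadership at least $3/4$, we find a sharp threshold. If $\alpha/\beta\ge27$, opinions settle to any given accuracy within a time independent of the network and its size. If $\alpha/\beta<27$, there are strongly connected directed networks of $4k+6$ agents on which the dynamics converges, but an agent changes side only after a time exceeding a tower of $k$ exponentials. These examples use tuned weights from a fixed finite set and symmetric initial leadership. For rational $\alpha/\beta$ they can be made unweighted, at the cost of a constant factor in size. If initial opinions may have two magnitudes, such examples exist for all $\alpha,\beta>0$.

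## 1. Introduction

An equilibrium predicts the outcome of a discussion only if the discussion lasts long enough to reach it. This is a particular concern when influence is earned during the discussion. Two evenly matched rivals may hold each other in check for a long time, and the end of their stalemate may upset another one.

In the classical models of opinion formation, susceptibility to others is constant (Taylor, 1968; Friedkin and Johnsen, 1990). Alutto et al. (2026a) replace it with a leadership variable that rewards strong opinions and penalizes disagreement. Their Theorem 3(ii) states a sufficient condition for convergence, which they describe as conservative. For two camps with opinions $\pm1$, it requires $\alpha/\beta>36$. Their argument concerns an auxiliary fixed-point iteration and gives no time estimate for the flow. Alutto et al. (2026b) study who emerges as a leader under a different, replicator-type rule. We know of no earlier bound on the settling time of the original model.

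Worst-case times are known for some models with switching graphs. The one-dimensional Hegselmann–Krause model freezes in $O(n^3)$ steps (Bhattacharyya et al., 2013), and this order is attained (arXiv:2612.23998). The closest precedent for our result is Chazelle (2014), who shows that a flock can keep changing its graph for a tower-of-twos of height logarithmic in $n$. Here the graph is fixed, the state is bounded and the vector field is polynomial.

We prove three results for initial opinions $\pm1$ and initial leadership in $[3/4,1]$. First, for each $\alpha/\beta<27$, a directed chain delays a change of side for time $\exp(\Omega(3^n))$, for every initial leadership in this range. Second, for $\alpha/\beta\ge27$, nobody changes side and the settling time is bounded over all networks. Third, and mainly, for each $\alpha/\beta<27$ a suitable directed network and initial leadership produce a delay that is a tower of height linear in $n$. Both constructions use a finite set of weights independent of $n$. In this class, therefore, the constant 36 can be lowered to 27 with a uniform time guarantee. Below 27, no fixed number of iterated exponentials bounds the time.

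As in Chazelle's construction, we repeatedly convert a long wait into an exponentially small quantity, and that quantity into a longer wait. Our device is a pitchfork bifurcation, a familiar mechanism for breaking deadlock (Bizyaeva et al., 2023). It remembers its stable phase, as in delayed loss of stability (Neishtadt, 1987), and we stop its parameter exactly at the critical value. To subtract signals using nonnegative weights, we use the mirror lifting of Hendrickx (2014).

Section 2 recalls the model, and Section 3 treats a single agent and the chain. Sections 4 and 5 prove the uniform bound and the tower. Section 6 lists open questions.

## 2. Model Description

### 2.1 Notation

Vector inequalities, strict or not, hold in every entry. We write $h_\pm=\max\{\pm h,0\}$, $\operatorname{tow}(1)=e$ and $\operatorname{tow}(k+1)=\exp(\operatorname{tow}(k))$. The letter $C$ denotes positive constants that may change from line to line.

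Invariance of sets is checked on their boundaries, by Nagumo's theorem (Blanchini, 1999). We also use an elementary *relaxation bound*: if $\dot u=A(t)(v(t)-u)$ with $v$ bounded and $\inf A>0$, then all limit points of $u$ lie in $[\liminf v,\limsup v]$.

### 2.2 Dynamics and settling time

Let $W$ be a nonnegative row-stochastic $n\times n$ matrix, let $m=Wx$, and let $\alpha,\beta>0$. Opinions $x_i\in[-1,1]$ and leadership levels $y_i\in[0,1]$ obey

$$
\begin{aligned}
\dot x_i&=-(1-y_i)(x_i-m_i)-y_i(x_i-x_i(0)),\\
\dot y_i&=\alpha(1-y_i)x_i^2-\beta y_i(x_i-m_i)^2 .
\end{aligned}\tag{1}
$$

These ranges are positively invariant. Agent $i$ *listens to* $j$ if $W_{ij}>0$. Put

$$\rho=\alpha/\beta,\qquad \rho_R=\tfrac{27}{4}R(1+R)^2,$$

so that $\rho_1=27$. Rescaling all opinions, or placing a time-scale factor $\tau>0$ in front of $\dot y_i$, multiplies $\alpha$ and $\beta$ by a common constant. Our results therefore hold for every fixed $\tau$.

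The *settling time* at accuracy $\mu$ is the infimum of all $T$ such that $\|x(t)-x(t')\|_\infty\le\mu$ for $t,t'\ge T$. A solution has a *$\mu$-reversal after time $T$* if it converges and some agent satisfies $x_i\ge\mu$ on $[0,T]$ but $\lim x_i<0$. Its settling time at accuracy $\mu$ is then at least $T$.

For an agent with $x_i(0)\ne0$, let $a=x_i/x_i(0)$, and call $q=-m_i/x_i(0)$ its *pressure*. In units where $|x_i(0)|=1$, its state $\xi=(a,y)$ obeys $\dot\xi=F(\xi,q)$, namely

$$\dot a=X(y,q)-a,\qquad \dot y=A(a,q)\,\big(Y(a,q)-y\big),\tag{2}$$

where

$$X=y-(1-y)q,\qquad A=\alpha a^2+\beta(a+q)^2,\qquad Y=\alpha a^2/A .$$

For $q\ge-1$, $X$ is nondecreasing in $y$ and nonincreasing in $q$. For $a\ge0$ and $q>0$, $Y$ is increasing in $a$ and nonincreasing in $q$.

**Lemma 1.** *Let $R\ge1$ and $\rho\ge\rho_R$. Suppose that $1/R\le|x_i(0)|\le1$ and $y_i(0)\ge 3R/(1+3R)$ for all $i$. Then every agent satisfies $a\ge 2R/(1+3R)$ and $y\ge3R/(1+3R)$ at all times.*

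**Proof.** We have $|q|\le R$. In the stated quadrant, $X\ge2R/(1+3R)$ and $|1+q/a|\le3(1+R)/2$. The latter gives $Y\ge3R/(1+3R)$, so the quadrant is invariant. ∎

## 3. Illustrative Examples

### 3.1 One agent under constant pressure

Direct computation gives

$$P(a,q):=A\,\big(X(Y(a,q),q)-a\big)=\alpha a^2(1-a)-\beta(a+q)^3 .\tag{3}$$

Thus $P(a,q)$ has the sign of $Q(a)-q$, where

$$Q(a)=\big(\rho a^2(1-a)\big)^{1/3}-a .$$

The equilibria of (2) are given by $Q(a)=q$ and $y=Y(a,q)$. On $(-\infty,0]$, $Q$ decreases from $+\infty$ to $0$. Moreover, $Q(1)=-1$, and on $(0,1)$

$$Q''(a)=-\tfrac29\rho^{1/3}a^{-4/3}(1-a)^{-5/3}\le-\tfrac29\rho^{1/3}.$$

Suppose the pressure is $q=\vartheta a+\text{const}$ with $|\vartheta|<1$. At an equilibrium with $a\notin\{0,1\}$, the Jacobian of (2) has negative trace, and differentiating (3) gives

$$\det=-\frac{d}{da}P(a,q(a))=3\beta(a+q)^2\big(\vartheta-Q'(a)\big).\tag{4}$$

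Define $p>0$ by $\rho_p=\rho$. Then

$$P(a,p)=-(\alpha+\beta)(a-a_f)^2(a-a_s),\qquad a_f=\frac{2p}{1+3p},\quad a_s=-\frac{p}{4+3p}.$$

Hence $p=Q(a_f)=\max_{[0,1]}Q$ is the largest pressure at which the agent has an equilibrium on its own side. At $q=p$ there are two equilibria. One is the fold point $\xi_f=(a_f,3p/(1+3p))$. The other, $\xi_s$, has opinion $a_s<0$ and is a hyperbolic sink by (4).

**Lemma 2.** *Consider (2) with $a\le1$.*

*(i) For constant $q>-1$, $q\neq0$, the function $H=\frac12\dot a^2-\int_{a_f}^aP(s,q)\,ds$ strictly decreases along nonconstant solutions. Every bounded solution on $\mathbb R$ tends to equilibria as $t\to\pm\infty$.*

*(ii) If $q(t)$ tends to a limit in $(-1,0)$, every bounded solution converges, with limiting opinion in $(0,1)$. If $q(t)$ tends to a limit above $p$, it converges with negative limiting opinion.*

**Proof.** (i) Eliminating $y$ gives $\ddot a+(1+A)\dot a=P(a,q)$, so $\dot H=-(1+A)\dot a^2$. There are finitely many equilibria, and LaSalle's principle applies in both time directions.

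(ii) In both cases the limiting equation has exactly one equilibrium, located as stated. By (i), it is the only bounded solution on $\mathbb R$. The $\omega$-limit set of the given solution is a union of such solutions. ∎

### 3.2 A chain with a doubly exponential delay

An agent whose neighbors almost agree with it cubes the discrepancy. Repeating this produces a pressure only slightly above $p$.

**Proposition 3.** *Let $\rho<27$. There are $c_0>0$ and a finite set of weights such that, for all large $n$, some network with these weights and some $x(0)\in\{\pm1\}^n$ give an $a_f$-reversal after time $\exp(c_03^n)$ for every $y(0)\in[3/4,1]^n$.*

**Proof.** Here $p<1$. Fix a positive $\eta<\min\{1/10,\sqrt{\rho/72},(1-p)/2\}$ and put $k=n-3$. Two agents $Z^\pm$ listen only to themselves and keep opinions $\pm1$. All others start at $+1$. Agent $j\in\{1,\dots,k\}$ gives weight $\eta$ to agent $j-1$ and the rest to $Z^+$, where agent $0$ means $Z^-$. With $e_j=1-x_j$ and $f_j=1-y_j$,

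$$\dot e_j=\eta f_je_{j-1}-e_j,\qquad 0\le e_j\le2\eta^j,\qquad \dot f_j\le\beta(\eta e_{j-1}-e_j)^2-\tfrac{\alpha}{4}f_j .$$

Suppose $e_{j-1}\le\delta\le1/2$ from some time on. After three successive waits, each at most $C\log(1/\delta)$, we have permanently $e_j\le3\eta\delta$, then $f_j\le\delta^2$, and then $e_j\le\delta^3$. Therefore

$$e_k(t)\le2\cdot10^{-k}\ \ (t\ge0),\qquad e_k(t)\le2^{-3^{k-1}}\ \ (t\ge C3^k).\tag{5}$$

The last agent gives weight $\eta$ to agent $k$, weight $(1+p)/2$ to $Z^-$, and the rest to $Z^+$. Its pressure is $q=p+\eta e_k$. By Lemma 2(ii) and induction, each $e_j$ has a positive limit, and the last agent converges to a negative opinion.

To bound the time, let $u=\epsilon/(1+t)$, $a_1=a_f+u$ and $y_1=Y(a_1,p)$. Suppose $p\le q\le p+u^2$. Since $P(a_1,p)=O(u^2)$, in the quadrant $(a,y)\ge(a_1,y_1)$ we have $X\ge a_1-Cu^2$ and $Y\ge y_1-Cu^2$. Both faces recede at speed at least $u^2/(C\epsilon)$. For a small fixed $\epsilon$, the agent therefore cannot leave the quadrant. It starts there, because $Y(a_f,p)<3/4$. By (5), for large $n$ the condition $q\le p+u^2$ holds up to time $\exp(c_03^n)$. ∎

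## 4. Uniform Settling Above the Threshold

In this section $\rho\ge27$. We measure distances in $[-1,1]$ by

$$\angle(u,v)=|\arccos u-\arccos v|\ge|u-v|,$$

which is twice the Bhattacharyya angle used in statistics. The function

$$2\cos\big(\angle(u,v)/2\big)=\sqrt{(1+u)(1+v)}+\sqrt{(1-u)(1-v)}$$

is jointly concave. Consequently,

$$\angle\big((Wx)_i,(Wx')_i\big)\le\max_j\angle(x_j,x'_j).\tag{6}$$

The next lemma shows that each agent contracts this distance.

**Lemma 4.** *Let $[\underline a,\bar a]\subseteq[\frac12,1]$, $[\underline y,\bar y]\subseteq[\frac34,1]$ and $[\underline q,\bar q]\subseteq[-1,1]$ satisfy*

$$X(\underline y,\bar q)\le\underline a,\qquad \bar a\le X(\bar y,\underline q),\qquad \min Y\le\underline y,\qquad \bar y\le\max Y,$$

*where the extrema are over $[\underline a,\bar a]\times[\underline q,\bar q]$. Then $\angle(\underline a,\bar a)\le0.96\,\angle(\underline q,\bar q)$.*

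**Proof.** We first treat equilibria. The function $Q$ is strictly concave on $[0,1]$ and $Q(1/2)\ge1$, with $Q'(1/2)=0$ in case of equality. For $|q|\le1$, the equation $Q(a)=q$ thus has a unique root $S(q)\in[\frac12,1]$. On this interval, $Q(a)-q$ has the sign of $S(q)-a$.

For $|q|<1$, put $a=S(q)$ and $s=1+q/a\in(0,3)$, so that $a=\rho/(\rho+s^3)$. The squared derivative of $S$ in angular coordinates is

$$\frac{1-q^2}{(1-a^2)Q'(a)^2}=\frac{9s^2(\rho+s^2)}{(\rho+3s^2-2s^3)^2}\left(1-\frac{\rho s}{2\rho+s^3}\right).$$

Both factors are nonnegative and decrease with $\rho\ge27$ for fixed $s$. At $\rho=27$ a factor $(3-s)^2$ cancels, leaving

$$\frac{9s^2}{(2s^2+3s+9)^2}\cdot\frac{(27+s^2)(s+6)}{54+s^3}\le\frac9{121}\cdot\frac92<0.58^2 .$$

Here we used $2s^2-8s+9>0$ and $7s^3-12s^2+54(3-s)>0$ on $[0,3]$. Hence $S$ contracts angles by a factor $0.58$.

We now bound how far $[\underline a,\bar a]$ extends beyond $[S(\bar q),S(\underline q)]$. Let $g(s)=s/\sqrt{\rho+s^2}$, which is increasing and $27^{-1/2}$-Lipschitz. Then $1-Y=g(1+q/a)^2$ and $1-X=(1-y)(1+q)$. Let $s_{\min}$ and $s_{\max}$ be the extrema of $1+q/a$ on the rectangle. Since $1-\underline a\le(1+\bar q)/4$, we have $s_{\max}\ge3(1-\underline a)/\underline a\ge-s_{\min}$. The hypotheses therefore give

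$$\sqrt{1-\underline a}\le\sqrt{1+\bar q}\;g(s_{\max}),\qquad \sqrt{1-\bar a}\ge\sqrt{1+\underline q}\;g(s_{\min}).\tag{7}$$

Put $\Delta=1/\underline a-1/\bar a$. If $\bar q\ge0$, then $s_{\max}=1+\bar q/\underline a$. The first inequality then says $P(\underline a,\bar q)\le0$, that is, $\underline a\ge S(\bar q)$. If $\bar q<0$ and $\underline a<S(\bar q)$, then $s_{\max}\le1+\bar q/S(\bar q)+|\bar q|\Delta$. Comparing (7) with the identity $\sqrt{1-S(q)}=\sqrt{1+q}\,g(1+q/S(q))$ gives

$$\sqrt{1-\underline a}-\sqrt{1-S(\bar q)}\le|\bar q|\sqrt{1+\bar q}\,\frac{\Delta}{\sqrt{27}}\le\frac{2\Delta}{27}.$$

In this case $s_{\max}\le1$, so $\underline a\ge27/28$.

Likewise, $\bar a\le S(\underline q)$ if $\underline q\ge0$. If $\underline q<0$ and $\bar a>S(\underline q)$, then $s_{\min}\ge1+\underline q/S(\underline q)-|\underline q|\Delta$. This gives $\sqrt{1-S(\underline q)}-\sqrt{1-\bar a}\le2\Delta/27$, and here $S(\underline q)\ge27/28$.

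On $[27/28,1]$, $\arccos a$ is $\frac32$-Lipschitz as a function of $\sqrt{1-a}$. Each endpoint therefore overshoots by an angle at most $\Delta/9$. Let $\varphi=\angle(\underline a,\bar a)$. Differentiating the secant gives $\Delta\le2\sqrt3\,\varphi$. If both endpoints overshoot, then $\underline a\ge27/28$ and $\Delta\le\varphi$. In all cases $\varphi\le0.58\,\angle(\underline q,\bar q)+0.39\,\varphi$, which proves the claim. ∎

**Theorem 5.** *Let $\rho\ge27$. For every network, every $x(0)\in\{\pm1\}^n$ and every $y(0)\in[3/4,1]^n$, the solution of (1) converges and no opinion changes sign. Its settling time at accuracy $\mu>0$ is bounded by a constant depending only on $\alpha$, $\beta$ and $\mu$.*

**Proof.** Lemma 1 gives $a\ge1/2$ and $y\ge3/4$, so $A\ge\alpha/4$. Let $d(T)$ be the supremum of $\angle(x_i(t),x_i(t'))$ over $t,t'\ge T$ and over all such networks, initial conditions and agents. It decreases to a limit $d_\infty$.

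For each $j$, choose an instance and an agent whose angular oscillation on $[j,\infty)$ is at least $d_\infty-1/j$. Pass to a subsequence along which the infima and suprema of this agent's $a,y,q$ over $[T,\infty)$ converge for every integer $T$. Then let $T\to\infty$.

In (2), $a$ and $y$ relax towards $X$ and $Y$ at rates at least $\min\{1,\alpha/4\}$, uniformly in $j$. The six limits therefore satisfy the hypotheses of Lemma 4. By construction $\angle(\underline a,\bar a)\ge d_\infty$, while (6) gives $\angle(\underline q,\bar q)\le d_\infty$. Hence $d_\infty=0$. This bounds the settling time and proves convergence of $x$. Convergence of $y$ follows from the relaxation bound. ∎

## 5. Tower Delays Below the Threshold

Fix $R\ge1$ with $\rho<\rho_R$, so that $p<R$. The case $R=1$ is the counterpart of Theorem 5.

### 5.1 A critical duel

Choose $a_*$ slightly above $a_f$ and set

$$\theta=-Q'(a_*),\qquad c=Q(a_*)-\theta a_*,\qquad \xi_*=\big(a_*,Y(a_*,Q(a_*))\big).$$

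As $a_*\downarrow a_f$, we have $\theta\downarrow0$, $c\to p$ and $\xi_*\to\xi_f$. A *duel* consists of two agents, $\xi=(a,y)$ and $\zeta=(b,z)$, who press on each other and receive a common *support* $h(t)$:

$$\dot\xi=F(\xi,c+\theta b-h),\qquad \dot\zeta=F(\zeta,c+\theta a-h).\tag{8}$$

For small $\theta$ and $\|h\|_\infty$, the set $([-R,1]\times[0,1])^2$ is invariant and both pressures lie in $(p/2,R)$.

For $h=0$, the point $E=(\xi_*,\xi_*)$ is an equilibrium. The linearizations of $\xi+\zeta$ and $\xi-\zeta$ at $E$ correspond to $\vartheta=\theta$ and $\vartheta=-\theta$ in (4). The first is Hurwitz. The second, $N_0$, has eigenvalues $0$ and $-\lambda<0$. Its off-diagonal entries are positive for small $\theta$, as they are at $\theta=0$. Its kernel is thus spanned by a vector $r>0$.

The next two lemmas describe how the stalemate $E$ is reached and how it ends.

**Lemma 6.** *Let $h=0$ and let $\theta>0$ be small. The solution with $\xi(0)=\zeta(0)=(1,1)$ decreases to $E$. Along it, let $v$ solve the linearized equation for $\xi-\zeta$, with $v(0)=(0,1)$. Then $v/|v|\to r/|r|$.*

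**Proof.** We include $\theta=0$ in the argument. On the diagonal $q=c+\theta a$, and the nullclines are

$$y=Y_1(a)=1-\frac{1-a}{1+c+\theta a},\qquad y=Y_2(a)=\frac{\rho}{\rho+(1+\theta+c/a)^2}.$$

Both have positive slope. They meet at $\xi_*$, and $Y_2<Y_1$ on $(a_*,1]$ because $Q(a)<c+\theta a$ there. Away from $\xi_*$, the vector field on them points strictly into the region between them. Since $Y_1(1)=1$, the solution has $\dot\xi<0$ for $t>0$ and tends to $\xi_*$.

The linearized equation is $\dot v=N(t)v$, where $N=\partial_\xi F-\theta\,\partial_qF\,(1\ \ 0)$. For $\theta=0$, $\dot\xi$ solves it and $\dot\xi(0)=(0,-\beta(1+p)^2)$. In that case $v>0$ for all $t>0$.

Choose a rectangle around $\xi_f$ on which $N$ has positive off-diagonal entries for all small $\theta$. Choose $t_1>0$ at which the solution for $\theta=0$ is in its interior. For small $\theta>0$, continuity gives $v(t_1)>0$ and places $\xi(t_1)$ and $\xi_*$ in the rectangle. By monotonicity $\xi$ stays there, so $v$ stays positive. The ratio $s=v_2/v_1$ obeys $\dot s=N_{21}+(N_{22}-N_{11})s-N_{12}s^2$, and $N(t)\to N_0$. It therefore tends to the positive root $r_2/r_1$ of the limiting quadratic. ∎

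**Lemma 7.** *Let $h=0$ and let $\theta>0$ be small. There is a hyperbolic sink $E_\infty$, with $b$-coordinate $b_\infty<0$, that attracts every state near $E$ satisfying $\xi>\xi_*>\zeta$.*

**Proof.** Constants in this proof are independent of $\theta$. Bars denote lower and upper limits as $t\to\infty$.

*Step 1.* We claim that no pair with $0\le b<a_*\le a\le1$ satisfies

$$Q(a)\le c+\theta b,\qquad Q(b)\ge c+\theta a.\tag{9}$$

Write $b=a_*-u$, $a=a_*+v$ and $\phi(s)=Q(a_*)-\theta s-Q(a_*+s)$. Then $\phi$ is convex, $\phi(0)=0$, and $\phi(s)\ge\kappa_0s^2$ with $\kappa_0=\rho^{1/3}/9$. The inequalities (9) become

$$\phi(-u)\le\theta(u-v)\le\phi(v).$$

The first gives $0\le v/u\le1-\kappa_0u/\theta$. In particular $u$ is small, and Taylor's formula gives $\phi(u)\le(1+Cu)\phi(-u)$. By convexity, for $\theta<\kappa_0/C$,

$$\phi(v)\le\frac vu\,\phi(u)\le\Big(1-\frac{\kappa_0u}{\theta}\Big)(1+Cu)\,\phi(-u)<\phi(-u),$$

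a contradiction.

*Step 2: $b$ reaches zero.* Take $b_1$ slightly below $a_*$, and define $a_1>a_*$ by $Q(a_1)=c+\theta b_1$. Step 1 gives $Q(b_1)<c+\theta a_1$. If $b_1$ is close enough to $a_*$, the initial state satisfies

$$\xi\ge\big(a_1,Y(a_1,c+\theta b_1)\big),\qquad \zeta\le\big(b_1,Y(b_1,c+\theta a_1)\big).$$

By (3) and the monotonicity of $X$ and $Y$, these inequalities persist while $b>0$.

Suppose $b>0$ forever. The relaxation bound gives $\underline y\ge Y(\underline a,c+\theta\bar b)$ and $\underline a\ge X(\underline y,c+\theta\bar b)$. By (3), $Q(\underline a)\le c+\theta\bar b$. In the same way $Q(\bar b)\ge c+\theta\underline a$, contradicting Step 1.

*Step 3: $\zeta$ is captured near $\xi_s$.* Since $\xi_s$ is a hyperbolic sink, it has a closed ellipsoidal neighborhood $\mathcal N\subset\{b<0\}$ that is invariant, and on which (2) is uniformly contracting, for all pressures sufficiently close to $p$. We claim that, for small $\theta$ and initial states close to $E$, $\zeta$ enters $\mathcal N$ and $b<a_*$ at all times.

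Otherwise, take counterexamples with $\theta_j\to0$ and $\zeta_j(0)\to\xi_f$, and let $t_j$ be the first zero of $b_j$. The pressures tend uniformly to $p$, so $t_j\to\infty$. A subsequence of $\zeta_j(t_j+\cdot)$ converges locally uniformly to a bounded solution on $\mathbb R$ with $q\equiv p$, $b(0)=0$, and $b\ge0$ at negative times.

By Lemma 2(i), this solution comes from $\xi_f$, has $H<H(\xi_f)=0$, and tends to $\xi_s$. Since $H\ge0$ wherever $b\ge a_f$, it also has $b<a_f$. For large $j$, therefore, $\zeta_j$ enters $\mathcal N$ and keeps $b_j<a_f$ from time $t_j$ on. Before $t_j$, Step 2 gives $b_j<a_*$. This contradiction proves the claim.

*Step 4: convergence.* Since $b<a_*$, the quadrant $\xi\ge\xi_*$ is invariant. The relaxation bound gives $Q(\underline a)\le c+\theta\bar b$ and $Q(\bar a)\ge c+\theta\underline b$. As $Q'\le-\theta$ on $[a_*,1)$, we get $\bar a-\underline a\le\bar b-\underline b$. Contraction in $\mathcal N$ gives $\bar b-\underline b\le C\theta(\bar a-\underline a)$. For $C\theta<1$ the solution converges. The same two estimates show that there is only one equilibrium $E_\infty$ with $a\ge a_*$ and $\zeta\in\mathcal N$.

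At $E_\infty$, the first agent's Jacobian is Hurwitz by (4) and has positive off-diagonal entries, and $\partial_qF\le0$. Its impulse response from $q$ to $a$ thus has constant sign. On the closed right half-plane, the modulus of its transfer function is therefore at most its value at zero, $1/|Q'(a_\infty)|\le1/\theta$. The second agent's transfer function is bounded by $C$. The loop gain is at most $C\theta<1$, so $E_\infty$ is a hyperbolic sink. ∎

We now turn to the key estimate. Support erases the difference between the rivals exponentially fast. Once support is withdrawn, only a cubic term can rebuild it.

**Proposition 8.** *Fix a sufficiently small $\theta>0$. There are $\eta_0,\epsilon_0,\gamma,K>0$ with the following property. Let $\xi(0)=(1,1)$ and $\zeta(0)=(1,1-\epsilon)$, with $0<\epsilon\le\epsilon_0$. Let $h$ be continuous and integrable, with $|h|\le\eta_0$ and $\int_0^\infty h_-\le1$. Then (8) converges to $E_\infty$, and for some finite $T$:*

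*(a) $b\ge a_f/2$ on $[0,T]$;*

*(b) $\int_T^\infty|b-b_\infty|\le K+K\int_T^\infty|h|$;*

*(c) $\int_0^T\exp\big(-\gamma\int_0^th_+\big)\,dt\ge1/(K\epsilon^2)$.*

**Proof.** Constants may now depend on $\theta$, but not on $h$ or $\epsilon$.

*Step 1: local coordinates.* Let $r'$ be an eigenvector of $N_0$ for $-\lambda$, and write

$$\xi=\xi_*+\sigma+w(r+\chi r'),\qquad \zeta=\xi_*+\sigma-w(r+\chi r'),\qquad \psi=(\sigma,\chi)\in\mathbb R^3 .$$

System (8) is polynomial and commutes with exchanging the agents. For $w>0$ it therefore becomes

$$\dot\psi=\Psi(\psi,w^2,h),\qquad \dot w=w\,\Lambda(\psi,w^2,h),$$

where $\Psi$ and $\Lambda$ are polynomials vanishing at the origin. The matrix $B=\partial_\psi\Psi(0)$ is block triangular. Its diagonal blocks are the linearization of $\xi+\zeta$ and $-\lambda$, so it is Hurwitz. With $\ell=\partial_\psi\Lambda(0)B^{-1}$, there are constants $\kappa,\gamma$ such that

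$$\Lambda-\ell\Psi=\kappa w^2-\gamma h+O(|\psi|^2+w^4+h^2).\tag{10}$$

*Step 2: $\gamma$ and $\kappa$ are positive.* For small constant $h$, solve $\Psi(\psi,0,h)=0$ with $\psi=O(h)$. This gives the symmetric equilibrium, at which $Q(a)=c+\theta a-h$ and so $a=a_*+h/(2\theta)+O(h^2)$. There $\Lambda$ is the small eigenvalue of the linearization of $\xi-\zeta$. By (4) and $Q''<0$, the determinant of that linearization is a positive multiple of $h$, up to $O(h^2)$. Its other eigenvalue is negative, so $\gamma>0$.

By the implicit function theorem, $\Psi=\Lambda=0$ now has a branch of solutions $(\psi,h)=O(w^2)$, and (10) gives $h=\kappa w^2/\gamma+O(w^4)$ on it. These are equilibria with opinions $a,b=a_*+\sigma_1\pm u$, where $u=r_1w+O(w^3)$. Subtracting and adding the equations $Q(a)=c+\theta b-h$ and $Q(b)=c+\theta a-h$ gives

$$\sigma_1=-\frac{Q'''}{6Q''}\,u^2+O(u^4),\qquad h=\Big(-\frac{Q''}{2}-\frac{\theta Q'''}{3Q''}\Big)u^2+O(u^4),$$

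with derivatives taken at $a_*$. The last coefficient is positive for small $\theta$, so $\kappa>0$.

*Step 3: differential inequalities.* Choose a positive definite quadratic form $L(\psi)$ with $\dot L\le-|\psi|^2+C(w^4+h^2)$ near the origin. For a large constant $C_1$, put

$$\Phi_1=\log w-\ell\psi-C_1L,\qquad \Phi_2=\log w-\ell\psi+C_1L .$$

By (10), in a sufficiently small neighborhood of the origin we have $|\Phi_i-\log w|\le1$ and

$$\dot\Phi_1\ge\tfrac\kappa2w^2-2\gamma|h|,\qquad \dot\Phi_2\le2\kappa w^2-\tfrac\gamma2h_++2\gamma h_- .\tag{11}$$

Let $\delta$ be small. If $|h|\le\delta^2$, and $|\psi|\le\delta^2$ at some time, the inequality for $L$ keeps $|\psi|\le C_2\delta^2$ for as long as $w\le\delta$. Fix $\delta$ so that (11) and $b\ge a_f/2$ hold in this region. On the compact set

$$\mathcal K=\{w=\delta,\ |\psi|\le C_2\delta^2\},$$

both $\xi-\xi_*$ and $\xi_*-\zeta$ equal $\delta r+O(\delta^2)$. By Lemma 7, we may also assume that $\mathcal K$ lies in the basin of $E_\infty$.

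*Step 4: entry and exit.* On any fixed time interval, $(\xi-\zeta)/\epsilon$ solves a linear equation whose matrix tends uniformly to $N(t)$ as $\epsilon,\|h\|_\infty\to0$. By Lemma 6, we can choose a time $t_0$, and then $\eta_0\le\delta^2$ and $\epsilon_0$, such that

$$|\psi(t_0)|\le\delta^2,\qquad 0<w(t_0)\le C\epsilon<\delta,\qquad b\ge a_f/2\ \text{ on }[0,t_0].$$

Let $T$ be the first later time at which $w=\delta$. If there were none, (11) and integrability of $h$ would bound $w$ away from zero. They would then force $\Phi_1\to\infty$, contradicting $w<\delta$. So $T$ is finite, and (a) holds.

Put $I(t)=\int_{t_0}^tw^2$. Integrating the second inequality in (11) gives, on $[t_0,T]$,

$$\dot I=w^2\le C\epsilon^2e^{4\kappa I}\exp\Big(-\gamma\int_0^th_+\Big).\tag{12}$$

At $t=T$ this implies $e^{4\kappa I(T)}\ge\delta^2/(C\epsilon^2)\ge2$, after decreasing $\epsilon_0$. Hence $\int_{t_0}^T\dot Ie^{-4\kappa I}\ge1/(8\kappa)$, and (12) yields (c).

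Finally, the unforced flow carries $\mathcal K$ in a fixed time into the interior of a small Lyapunov ellipsoid around $E_\infty$. After decreasing $\eta_0$, so does the forced flow, and the ellipsoid is invariant. Inside it, the distance $D$ to $E_\infty$ in the corresponding norm satisfies $\dot D\le-D/C+C|h|$. This gives convergence and (b). ∎

### 5.2 A cascade of duels

We connect duels so that the eventual loser of each supports both rivals in the next. When that agent falls, the support tends to exactly zero.

**Theorem 9.** *Let $R\ge1$ and $\rho<\rho_R$. There are $\mu>0$, a finite set $\mathcal W\subset(0,1)$, and a set $\mathcal Y$ of three leadership levels, which can be taken arbitrarily close to $1$, with the following property. For every $k\ge1$ there are a strongly connected network of $4k+6$ agents and an initial condition such that:*

*(i) each agent listens to at most five agents, with weights in $\mathcal W$;*

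*(ii) $x_i(0)\in\{\pm1,\pm1/R\}$ and $y_i(0)\in\mathcal Y$ for all $i$;*

*(iii) the solution of (1) has a $\mu$-reversal after time $\operatorname{tow}(k)$.*

*If $\rho$ and $R$ are rational, $\mathcal W$ and $\mathcal Y$ can be chosen rational.*

**Proof.** Multiply all opinions by $R$, adjusting $\alpha$ and $\beta$ accordingly. Fix $\theta$ as in Proposition 8, small enough that $c/R+\theta<1$. We may decrease $\epsilon_0$ at will. Small constants $s$, $\eta$ and $\epsilon<\epsilon_0$ will be chosen in that order, independently of $k$.

*The network.* There are two anchors $Z^\pm$ with initial opinions $\pm R$. For $0\le j\le k$ there are agents $U_j^\pm$ and $V_j^\pm$ with initial opinions $\pm1$. Initial leadership is $1-\epsilon_0$ for $V_0^\pm$, $1-\epsilon$ for the other $V_j^\pm$, and $1$ for everyone else. The positive agents assign their weights as follows.

- $Z^+$ gives $1-s$ to itself and $s/2$ to each of $V_k^\pm$.
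- $U_j^+$ gives $\theta$ to $V_j^-$, and $V_j^+$ gives $\theta$ to $U_j^-$.
- For $j\ge1$, both also give $\eta$ to $V_{j-1}^+$ and $\eta$ to $V_0^-$.
- Each $U_j^+$ and $V_j^+$ gives its remaining weight to the anchors, with $Z^-$ receiving $c/R'$ more than $Z^+$, where $R'=R\rho/(\rho+s^3)$.

The rows of the negative agents are obtained by exchanging all signs. For small $s$ and $\eta$ the listed weights are positive. The network is strongly connected: every other agent listens to both anchors, and paths from either anchor through $V_k^\pm,\dots,V_0^\pm$ reach all agents.

By uniqueness of solutions, mirror agents have opposite opinions and equal leadership at all times. The anchor $Z^+$ thus obeys

$$\dot x_Z=y_Z(R-x_Z)-s(1-y_Z)x_Z,\qquad \dot y_Z=x_Z^2\big(\alpha-(\alpha+\beta s^2)y_Z\big).$$

It follows that $x_Z\in[R',R]$, and that $y_Z$ decreases to $\rho/(\rho+s^2)$ at exponential rate at least $\alpha R'^2$. Hence $x_Z\to R'$ exponentially, and both the supremum and the integral of $x_Z-R'$ are $O(s^2)$.

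Let $a_j$ and $b_j$ be the opinions of $U_j^+$ and $V_j^+$. These two agents obey (8) with support

$$h_0=c\,(1-x_Z/R'),\qquad h_j=h_0+\eta\,(b_{j-1}-b_0)\quad(j\ge1).$$

*The constants.* Choose $s$ so that $|h_0|\le\eta_0/2$ and $\int_0^\infty|h_0|\le1/2$. Proposition 8 applies to duel $0$. It gives a time $T_0$ and shows that $K_0=\int_0^\infty|b_0-b_\infty|$ is finite. Next choose $\eta$, and then $\epsilon$, so that

$$4R\eta\le\eta_0,\qquad \eta(K_0+2K)\le\tfrac12,\qquad \nu:=\frac{\gamma\eta a_f}{2}\le1,\qquad \frac{e^{-\gamma}}{K\epsilon^2}\ge\frac4\nu .$$

In particular, $|h_j|\le\eta_0$ for every $j$.

*The induction.* We show that each duel converges to $E_\infty$ and has a time $T_j$ with

$$b_j\ge a_f/2\ \text{ on }[0,T_j],\qquad \int_{T_j}^\infty|b_j-b_\infty|\le2K.\tag{13}$$

This holds for $j=0$. Assume it for $j-1$. Then

$$h_j=\eta\,(b_{j-1}-b_\infty)\,\mathbf 1_{[0,T_{j-1}]}+\tilde h_j,\qquad \int_0^\infty|\tilde h_j|\le\tfrac12+\eta(K_0+2K)\le1 .$$

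The first term is at least $\eta a_f/2$ on $[0,T_{j-1}]$. So $h_j$ is integrable, and

$$\int_0^\infty(h_j)_-\le1,\qquad \int_{T_{j-1}}^\infty|h_j|\le1,\qquad \gamma\int_0^t(h_j)_+\ge\nu\min\{t,T_{j-1}\}-\gamma .$$

Proposition 8 gives convergence and a time $T_j$. Its part (c) yields

$$\frac4\nu\le\int_0^{T_j}e^{-\nu\min\{t,T_{j-1}\}}\,dt\le\frac1\nu+(T_j-T_{j-1})_+\,e^{-\nu T_{j-1}},$$

and therefore

$$\nu T_j\ge\nu T_{j-1}+3\exp(\nu T_{j-1}).\tag{14}$$

In particular $T_j>T_{j-1}$, so parts (a) and (b) give (13).

Iterating (14) gives $T_k\ge\nu T_k\ge\operatorname{tow}(k)$. Agent $V_k^+$ has opinion at least $a_f/2$ until $T_k$ and tends to $b_\infty<0$. In the original units, this is (iii) with $\mu=a_f/(2R)$.

*Rational data.* Take $a_*=\rho/(\rho+u^3)$ with $u>0$ rational. Such points are dense in $(0,1)$, and

$$Q(a_*)=(u-1)a_*,\qquad Q'(a_*)=\frac{2u^3-\rho}{3u^2}-1 .$$

Thus $\theta$ and $c$ are rational when $\rho$ is. The constants $\epsilon_0,s,\eta,\epsilon$ need only be small, so they can be rational too. ∎

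The weights can then be removed altogether.

**Corollary 10.** *Let $\rho<27$ be rational, and take rational $\mathcal W,\mathcal Y$ and $\mu$ from Theorem 9 with $R=1$. There is an integer $d$ such that, for every $k$, a $\mu$-reversal after time $\operatorname{tow}(k)$ occurs on a strongly connected network of $d(4k+6)$ agents, each of whom averages uniformly over $d$ others. The initial opinions are $\pm1$ and the initial leadership levels lie in $\mathcal Y$.*

**Proof.** Let $d$ be a common denominator of $\mathcal W$. Replace agent $i$ by copies $(i,l)$, $l\in\mathbb Z_d$, with the same initial state. For each $j$, let $(i,l)$ listen to $(j,l+1),\dots,(j,l+dW_{ij})$, each with weight $1/d$. By uniqueness, every copy follows the trajectory of its original. The copies of $Z^+$ form a directed cycle. Lifting paths from the original network shows that every agent reaches this cycle and is reached from it. ∎

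These instances can be written down with $O(n\log n)$ bits. No fixed number of iterated exponentials of the input length therefore bounds the settling time of convergent solutions.

**Remark 11.** The range $\rho<\rho_R$ in Theorem 9 is optimal for every $R\ge1$, since Lemma 1 excludes any change of side when $\rho\ge\rho_R$ and initial leadership is close to $1$. For comparison, apply condition (3) of Alutto et al. (2026a) to opinions $\pm1,\pm1/R$, with its parameter $\varepsilon$ at most the smaller magnitude $1/R$. It requires $\rho>12R^2(2R+1)$. This bound exceeds $\rho_R$ by a factor of $4/3$ when $R=1$, and by less than $32/9$ for all $R$. Any relaxation of that condition by a larger factor admits tower delays.

## 6. Conclusion

For two camps with opinions $\pm1$ and initial leadership at least $3/4$, the worst-case settling time changes abruptly at $\alpha/\beta=27$. At and above this value it is bounded over all networks. Below it, a repeated four-agent pattern gives a tower of exponentials of linear height. With two opinion magnitudes, the tower occurs for every $\alpha$ and $\beta$.

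Both lower bounds use directed networks with exactly tuned weights. The tower also requires mirror agents to start with equal leadership, whereas the doubly exponential bound holds for every initial leadership in $[3/4,1]^n$. We do not know whether towers occur on undirected networks, or for a set of initial leadership vectors whose width is independent of $n$. It also remains open whether the settling time of convergent solutions with rational data has any computable upper bound.
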